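\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ec}{\varepsilon_{\mathrm{crit}}}
\newcommand{\eg}{\varepsilon_{\mathrm{grad}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

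\title{Global convergence of Soft Actor-Critic at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Soft Actor-Critic (SAC) trains a $\tanh$-squashed Gaussian actor by gradient descent. At low temperature its objective is non-convex even for a linear critic. We prove that the objective nevertheless has exactly one stationary point at every temperature $\tau$, provided that the critic is convex in the action and its Hessian dominates half of its own diagonal. It also satisfies a gradient-dominance inequality with a universal constant. Consequently SAC, with state-wise learned means and log standard deviations and one actor step per Bellman backup, converges linearly to the best value in its policy class. For general smooth convex critics, stationary points are $\mathcal O(\sqrt\tau)$-optimal, and this order is attained by a spurious local minimum. The results apply to nonlinear control-affine systems with Gaussian noise. For finite MDPs with affine transitions and convex costs, they show that SAC solves the unregularised problem with polynomially many samples.
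\end{abstract}

\maketitle

\section{Introduction}
Reinforcement learning with continuous actions requires policies that are easy to sample, to differentiate and to keep within the limits of the actuators. Soft Actor-Critic \citep{sac,sac2} passes a Gaussian through $\tanh$, and trains its mean and log standard deviation by gradient steps on a reverse Kullback--Leibler (KL) divergence. The target of these steps is the Gibbs measure of the critic at a temperature $\tau$. Entropy serves to encourage exploration, and $\tau$ has to be small if the resulting policy is to perform well on the original task.

The classical justification of SAC assumes that each KL projection is solved globally. \citet{zv} removed this assumption. For a fixed covariance, they showed that the actor objective is strongly convex when a Legendre operator applied to the critic has norm below $2\tau$. With a slowly moving mirror-descent target they obtained a best-iterate rate $\mathcal O(N^{-1/5})$, up to approximation errors. For the Gibbs target their tracking bound does not tend to zero.

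Their curvature condition confines the analysis to high temperatures. It forces the Gibbs density to vary by a factor of less than $16$ along every coordinate line (Remark~\ref{rem:legendre}), so the target cannot concentrate near a good action. Some such restriction is inevitable if the objective is to be convex in the mean, since the critic $Q(a)=a$ already makes it non-convex for every $\tau<1$. This leaves open whether gradient descent through $\tanh$ finds a good policy once the cost outweighs the entropy.

We answer this question for critics that are convex in the action. Our main observation is that, if the action coordinates are not too strongly coupled, the negative curvature created by $\tanh$ occurs only where the gradient is large. We prove this with an explicit test function whose derivative is a sum of squares. The argument is insensitive to the size of the critic, and hence to the temperature.

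\section{Related works}

\textbf{Entropy regularised RL.} Global convergence in continuous action spaces is known for the Fisher--Rao flow \citep{fisher}, for log-linear policies \citep{css} and for Wasserstein policy gradient \citep{zgl}. These methods work with unrestricted or Gibbs-type action distributions. The closest in form is \citet{zgl}, who also combine state-wise updates, state-wise gradient dominance and Bellman monotonicity. They need no convexity, but their global rate rests on a log-Sobolev constant that is exponentially small in $1/\tau$. Gaussian policies without squashing are treated by \citet{grz} for linear-quadratic problems. The principle that a benign policy-improvement problem yields global optimality is due to \citet{br}. Our task is to show that the improvement problem of SAC is benign.

\textbf{Actor-critic analysis.} Regularised actor-critic methods are analysed by \citet{labbi} for finite action sets and by \citet{zss} for mirror-descent updates in policy space. For the SAC actor, \citet{chen} gives stationarity guarantees. \citet{he} compare the stationary points of Gaussian and mixture policies, and \citet{shamass} studies the vanishing Jacobian of $\tanh$ experimentally. The only global guarantee that we know for gradient steps on a squashed Gaussian actor is that of \citet{zv}. Our treatment of the critic recursion adapts the monotonicity argument for modified policy iteration \citep{ps}.

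\textbf{Variational inference.} The actor step is variational inference with a transformed Gaussian, as in \citet{advi}. Convexity and hidden convexity of Gaussian variational objectives are known when the target is log-concave in the Gaussian variable \citep{cb,domke,sfh}. Composition with $\tanh$ destroys that property. Measuring convexity relative to the diagonal of the Hessian, as we do, resembles the coordinate-wise condition number of \citet{lz}.

\section{Contributions}
\begin{itemize}
\item We show that the actor objective has a unique stationary point for a cone of convex critics that includes all separable ones. Its gradient-dominance constant is independent of the critic, the temperature and the dimension (Theorem~\ref{thm:landscape}).
\item For all smooth convex critics, we show that the worst-case suboptimality of a local minimum has exact order $\sqrt\tau$ (Theorem~\ref{thm:convex}).
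\item We prove last-iterate linear convergence of SAC, uniformly over states and with polynomial constants. The result covers the Gibbs target, the mirror-descent target and a critic that receives one backup per iteration (Theorem~\ref{thm:main}). We verify its hypothesis from the data of the control problem, and treat sampling, in Corollaries~\ref{cor:affine}--\ref{cor:samples}.
\end{itemize}

\section{Entropy Regularised MDPs}
Let $S$ be a Polish state space, $A=(-1,1)^M$, $P\in\mathcal P(S|S\times A)$ a transition kernel and $\gamma\in(0,1)$. The cost $c$ is measurable and normalised so that $0\le c\le1$. Write $\Lambda$ for the uniform law on $A$ and $PV(s,a)=\int V(s')P(ds'|s,a)$. For $\tau\ge0$ and $\pi\in\mathcal P(A|S)$, set
\[
V^\pi_\tau(s)=\E^\pi_s\sum_{n\ge0}\gamma^n\Big(c(s_n,a_n)+\tau\KL(\pi(\cdot|s_n)|\Lambda)\Big),\qquad Q^\pi_\tau=c+\gamma PV^\pi_\tau ,
\]
where the KL term is omitted if $\tau=0$. The optimal unregularised value is $V_0^*=\inf_\pi V_0^\pi$, so that $0\le V_0^*\le V_0^\pi\le V_\tau^\pi$. From now on $\tau>0$.

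\section{Soft Actor Critic and Mirror Descent}
Given a critic $\widehat Q$, SAC moves the actor towards the Gibbs target, whose density is proportional to $\exp(-\widehat Q(s,\cdot)/\tau)$. The mirror-descent target of \citet{zv} starts from $\Lambda$. At each iteration its density is raised to the power $1-\tau\lambda$, multiplied by $\exp(-\lambda Q^\pi_\tau)$ for the current actor $\pi$, and normalised. It is therefore the Gibbs target of the running average
\[
\widehat Q\leftarrow(1-\tau\lambda)\widehat Q+\tau\lambda Q_\tau^\pi .
\]
A critic update with an averaging weight thus describes both methods.

\section{Policy Class}
For $\theta=(m,\ell)\in\R^M\times\R^M$ and $Z\sim\mathcal N(0,I_M)$, put
\[
\sigma_i=e^{\ell_i},\qquad u_i=m_i+\sigma_iZ_i,\qquad a_i=\tanh u_i ,
\]
and let $\nu_\theta$ be the law of $a$. A change of variables gives
\begin{equation}\label{eq:entropy}
\cE(\theta):=\KL(\nu_\theta|\Lambda)=\sum_{i=1}^M\Big(2\E\log\cosh u_i-\ell_i+\log\tfrac{2}{\sqrt{2\pi e}}\Big)\ge0 .
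\end{equation}

\begin{definition}[Squashed Gaussian policies]
The class $\Pi$ consists of the policies $\pi_\theta(\cdot|s)=\nu_{\theta(s)}$ with $\theta:S\to\R^{2M}$ bounded and measurable. Its optimal value is $V^\Pi_\tau(s)=\inf_{\pi\in\Pi}V^\pi_\tau(s)$.
\end{definition}

For a bounded measurable $q:A\to\R$, representing the critic at one state, the actor objective is
\[
J_q(\theta)=\tau^{-1}\E\,q(a)+\cE(\theta).
\]
It differs by a constant from the KL divergence of $\nu_\theta$ from the Gibbs target of $q$. For $\pi_\theta\in\Pi$ define
\[
\cV_\theta Q(s)=\tau J_{Q(s,\cdot)}(\theta(s)),\qquad \cB_\theta Q=c+\gamma P\cV_\theta Q .
\]
The soft Bellman operator $\cB_\theta$ is an affine, monotone $\gamma$-contraction with fixed point $Q^{\pi_\theta}_\tau$, and $\cV_\theta Q^{\pi_\theta}_\tau=V^{\pi_\theta}_\tau$. We write $\cB_\theta^\infty Q=Q^{\pi_\theta}_\tau$.

\section{Algorithm}
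Implementations of SAC cap the log standard deviation. We do so by Euclidean projection $\mathcal P_\Theta$ onto $\Theta=\{(m,\ell):\ell_i\le2\text{ for all }i\}$. The mean is unconstrained and the variance has no lower bound. Fix $\eta\in(0,1]$, $k\in\{1,2,\dots,\infty\}$, and bounded measurable $\theta^0:S\to\Theta$ and $\widehat Q^0:S\times A\to\R$.

\begin{algorithm}[h]
\caption{Soft Actor-Critic with a state-wise actor}\label{alg}
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
\State $\theta^{n+1}(s)=\mathcal P_\Theta\Big(\theta^n(s)-h_n(s)\big(\nabla J_{\widehat Q^n(s,\cdot)}(\theta^n(s))+\zeta^n(s)\big)\Big)$ for all $s\in S$
\State $\widehat Q^{n+1}=(1-\eta)\widehat Q^n+\eta\,\cB^k_{\theta^{n+1}}\widehat Q^n+e^n$
\EndFor
\end{algorithmic}
\end{algorithm}

The step sizes and errors are measurable, with $|\zeta^n|_2\le\eg$ and $|e^n|\le\ec$ everywhere. The choice $k=1$ is single-loop SAC. With $k=\infty$, the choice $\eta=1$ gives the Gibbs target of the exact critic, and $\eta=\tau\lambda$ gives the mirror-descent target. For finite $S$ and a tabular actor, a step of size $h'$ on the loss averaged over a replay law $\rho_n$ corresponds to $h_n(s)=h'\rho_n(s)$.

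\begin{definition}[Convex and balanced critics]
Let $\cC_L$ be the set of $q\in C^2(A)$ with $\max_i|\partial_iq|\le L$ and $0\preceq\nabla^2q\preceq LI_M$ on $A$. We call $q\in\cC_L$ \emph{balanced}, and write $q\in\cD_L$, if in addition
\begin{equation}\label{eq:balanced}
\nabla^2q(a)\succeq\tfrac12\diag\big(\partial_{11}q(a),\dots,\partial_{MM}q(a)\big)\qquad\text{for all }a\in A .
\end{equation}
\end{definition}

Condition \eqref{eq:balanced} holds for every convex $q$ when $M=1$, for every separable convex $q$, and whenever the Hessian has condition number at most $2$ after a diagonal rescaling. It is preserved by sums, by positive multiples and by adding affine functions. In particular, it does not compare the critic with $\tau$.

\begin{assumption}[Convex critics]\label{as:convex}
$\widehat Q^n(s,\cdot)\in\cC_L$ for all $n$ and $s$.
\end{assumption}

\begin{assumption}[Balanced critics]\label{as:balanced}
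$\widehat Q^n(s,\cdot)\in\cD_L$ for all $n$ and $s$.
\end{assumption}

Neither assumption asks for convexity or regularity in the state. The corollaries below derive them from conditions on $c$ and $P$.

\section{Main results}
We begin with the objective at a single state. A constant is \emph{universal} if it depends on nothing, and in particular not on $M$, $L$ or $\tau$.

\begin{theorem}\label{thm:landscape}
There is a universal $\kappa\in(0,\frac1{20}]$ such that the following hold for all $M\ge1$, $L\ge0$, $\tau>0$ and $q\in\cD_L$.
\begin{enumerate}
\item[(i)] If $|\nabla J_q(\theta)|_\infty\le\kappa$, then $\nabla^2J_q(\theta)\succeq\kappa I_{2M}$.
\item[(ii)] $J_q$ has exactly one stationary point, which is its global minimiser, and
\[
|\nabla J_q(\theta)|_2^2\ge\kappa^2\min\big\{J_q(\theta)-\min J_q,\,1\big\}\qquad\text{for all }\theta\in\R^{2M}.
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:landscape}.

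Saturation of $\tanh$ therefore creates neither traps nor plateaus for a balanced critic, however close the optimal action is to the boundary. The next result determines what remains true without \eqref{eq:balanced}.

\begin{theorem}\label{thm:convex}
There are universal $C_0,c_0,\tau_*>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $q\in\cC_L$ and $|\nabla J_q(\theta)|_\infty\le\frac1{20}$, then
\[
\tau J_q(\theta)\le\inf_Aq+\varpi,\qquad\text{where }\varpi:=C_0M\big(\tau+\sqrt{L\tau}\big).
\]
\item[(ii)] For $M=2$ and every $\tau<\tau_*$, there are $q\in\cC_5$ and a local minimiser $\theta$ of $J_q$ such that $\tau J_q(\theta)\ge\tau\min J_q+c_0\sqrt\tau$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:convex}.

Since $\tau\min J_q\ge\inf_Aq$, the two parts match in their dependence on $\tau$. In part (ii), the actor is held at the wrong end of a narrow valley, where one coordinate saturates. Thus Theorem~\ref{thm:landscape} is false for general convex critics. We now turn to Algorithm~\ref{alg}.

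\begin{theorem}\label{thm:main}
There is a universal $\kappa_1>0$ with the following property. Suppose that $0<h\le h_n(s)\le\kappa_1\tau/(\tau+L)$ for all $n$ and $s$. Let
\[
B\ge\frac{1+\tau+2|\widehat Q^0|_\infty+\tau\sup_s\cE(\theta^0(s))}{1-\gamma},\qquad r=\frac{\kappa_1}2\min\{h,\eta\},\qquad d=\frac{\tau\eg^2+3\ec}{1-\gamma},
\]
and suppose that $d\le r\tau/4$. For $n\ge n_0:=\lceil6B/(r\tau)\rceil$ put
\[
\epsilon_n=\frac{\tau}{1-\gamma}\big(1-(1-\gamma)r\big)^{n-n_0}+\frac{2d}{(1-\gamma)r}.
\]
Then, for all $n\ge n_0$ and $s\in S$:
\begin{enumerate}
\item[(i)] under Assumption~\ref{as:balanced}, $\;0\le V_\tau^{\pi_{\theta^n}}(s)-V_\tau^\Pi(s)\le\epsilon_n$;
\item[(ii)] under Assumption~\ref{as:convex}, $\;0\le V_\tau^{\pi_{\theta^n}}(s)-V_0^*(s)\le\epsilon_n+\varpi/(1-\gamma)$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:main}.

When $\eg=\ec=0$, part (i) has no residual term. With the largest permitted step and $\eta\ge h$, it gives accuracy $\varepsilon\le\tau$ after
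\[
\mathcal O\left(\Big(1+\frac L\tau\Big)\Big(\frac B\tau+\frac1{1-\gamma}\log\frac{\tau}{(1-\gamma)\varepsilon}\Big)\right)
\]
iterations. The bound is the same for all $\eta\in[h,1]$, so in this setting the Gibbs target does not need to be slowed down. Part (ii) compares the actor with all policies, and its residual vanishes as $\tau\to0$.

We next give two classes of problems for which the assumptions hold. The three corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Affine transitions]\label{cor:affine}
Suppose that $a\mapsto P(\cdot|s,a)$ is affine and that $c(s,\cdot)\in\cD_{L_0}$ for all $s$. Let $\eg=\ec=0$, and let $\widehat Q^0-tc$ be affine in $a$ for some $t\in[0,1]$. Then, for every $\tau>0$, Theorem~\ref{thm:main}(i) applies with $L=L_0+2B$. If only $c(s,\cdot)\in\cC_{L_0}$, then Theorem~\ref{thm:main}(ii) applies with the same $L$.
\end{corollary}

After normalising the cost, this covers the test problem of \citet{zv} at all temperatures. Its kernel is affine, and its cost Hessian has diagonal entries $0.26$ and least eigenvalue $0.2$.

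\begin{corollary}[Control-affine systems]\label{cor:diffusion}
Let $S$ be a Euclidean space and consider
\[
s'=s+\Delta\big(b_0(s)+b_1(s)a\big)+\sqrt\Delta\,Z',\qquad Z'\sim\mathcal N(0,I),
\]
with $b_0,b_1$ bounded and measurable. Let $\gamma=1-\Delta$, $\tau=\Delta\tau_0$ and $c=\Delta\mathsf c$, where $0\le\mathsf c\le1$ and $\mathsf c(s,\cdot)-\frac{\mu_0}2|\cdot|_2^2\in\cD_{L_0}$ for some $\mu_0>0$ and all $s$. Run Algorithm~\ref{alg} from a given $\theta^0$ with $\eg=0$ and $\widehat Q^n=Q_\tau^{\pi_{\theta^n}}$. There are $\Delta_0,L_1>0$ such that Theorem~\ref{thm:main}(i) applies with $L=L_1\Delta$, for all $\Delta\le\Delta_0$ and all $\tau_0\in(0,1]$.
\end{corollary}

The drift and the state cost may be arbitrarily nonlinear here, and the admissible time step does not shrink with the temperature.

\begin{corollary}[Sampling]\label{cor:samples}
Let $S$ be finite, let $a\mapsto P(\cdot|s,a)$ be affine and accessible through a simulator, and let $c(s,\cdot)\in\cC_{L_0}$ be known. Run Algorithm~\ref{alg} with $k=\eta=1$, minibatch reparametrisation gradients, and a critic fitted to sampled soft temporal-difference targets as in Appendix~\ref{app:cor}. For any $\varepsilon,\delta\in(0,1)$, the parameters can be chosen so that the last iterate $\pi$ satisfies $V_0^\pi\le V_0^*+\varepsilon$ with probability at least $1-\delta$. The number of samples is polynomial in $|S|$, $M$, $L_0$, $(1-\gamma)^{-1}$, $\varepsilon^{-1}$ and $\delta^{-1}$.
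\end{corollary}

\section{Conclusion and limitations}
Convexity of the actor objective is not needed for SAC to converge globally. For balanced critics, gradient steps find the best squashed Gaussian policy at every temperature. For general smooth convex critics, the worst local minima of the actor objective lose an amount of order $\sqrt\tau$.

Our actor has separate parameters at each state, so parameter sharing is covered only through the uniform error $\eg$. In this respect the results do not contain those of \citet{zv}, who allow a shared linear mean and mildly non-convex critics. Shared weights behind a saturating function can produce many local minima even in regression \citep{ahw}. We do not claim that the constant $\frac12$ in \eqref{eq:balanced} is optimal, and we have not optimised the universal constants or the sample complexity. Temperature tuning and sampling from a single trajectory are not treated.

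\appendix

\section{Notation}
We write $|\cdot|_2$ for the Euclidean norm and $|\cdot|_\infty$ for the supremum norm of a vector or function. The order $\preceq$ is the positive semidefinite order. The letter $C$ denotes a positive universal constant that may change between occurrences. When $q\in\cC_L$ is fixed, we write $J=J_q$ and $K=L/\tau$.

\section{Background}\label{app:background}
We use three classical facts. For a standard Gaussian $Z$, integration by parts gives $\E[Zf(Z)]=\E f'(Z)$, and the Poincar\'e inequality gives $\Var f(Z)\le\E f'(Z)^2$. Chebyshev's association inequality states that two nondecreasing functions have nonnegative covariance under any probability measure on $\R$ for which the covariance exists.

Fix $q\in\cC_L$ and $\theta\in\R^{2M}$, and define the random variables
\[
w_i=1-a_i^2,\quad g_i=\frac{\partial_iq(a)}\tau,\quad G_i=g_i+\sinh2u_i,\quad \Gamma_i=\frac{w_i^2\,\partial_{ii}q(a)}\tau+2(1+a_i^2).
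\]
Since $w_i\sinh2u_i=2a_i$ and $w_i\cosh2u_i=1+a_i^2$, we have
\begin{equation}\label{eq:wG}
w_iG_i=w_ig_i+2a_i,\qquad|w_iG_i|\le2+K,\qquad\partial_{Z_i}(w_iG_i)=\sigma_i(\Gamma_i-2a_iw_iG_i).
\end{equation}
The function $q(\tanh u)/\tau+2\sum_i\log\cosh u_i$ has bounded continuous first and second derivatives, and its gradient is $(w_iG_i)_i$. Hence $J\in C^2(\R^{2M})$ and
\begin{equation}\label{eq:grad}
\partial_{m_i}J=\E[w_iG_i],\qquad\partial_{\ell_i}J=\sigma_i\E[w_iG_iZ_i]-1 .
\end{equation}
Along the line through $\theta$ with direction $(\alpha,v)$, the first two derivatives of $u_i$ are $\xi_i:=\alpha_i+\sigma_iv_iZ_i$ and $\sigma_iv_i^2Z_i$. The second derivative of $J$ along this line is therefore
\begin{equation}\label{eq:hess}
\frac1\tau\sum_{i,j}\E[\partial_{ij}q(a)\,w_i\xi_i\,w_j\xi_j]+\sum_i\Big(2\E[(1+a_i^2)\xi_i^2]-2\E[a_iw_iG_i\xi_i^2]+(1+\partial_{\ell_i}J)v_i^2\Big).
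\end{equation}

Most of our estimates concern one coordinate $i$. We then drop the index, and write $J_m$ and $J_\ell$ for the derivatives in \eqref{eq:grad}. With this convention $a$, $w$ and $\xi$ depend only on the scalar $Z=Z_i$, whereas $g$, $G$ and $\Gamma$ depend on all coordinates. Set
\[
\mu=\E a,\qquad p=\E w,\qquad\overline H=\E[wH(Z)]/p,\qquad b=\overline a .
\]
Thus $\overline H$ is the mean of $H$ under the \emph{tilted law}, which has density $w/p$ with respect to the Gaussian. Integration by parts gives $\overline Z=-2\sigma b$, and so
\begin{equation}\label{eq:centred}
\sigma\E[wG(Z-\overline Z)]=1+J_\ell+2\sigma^2bJ_m .
\end{equation}
By convexity of $q$, both $g$ and $G$ are nondecreasing in $Z$. Condition on the other coordinates, apply the association inequality under the tilted law, and average. For every nondecreasing $H$ of polynomial growth, this gives
\begin{equation}\label{eq:assoc}
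\E[wg(H-\overline H)]\ge0,\qquad\E[wG(H-\overline H)]\ge0 .
\end{equation}
Finally, $\log w$ is $2\sigma$-Lipschitz in $Z$. Therefore, uniformly in $m$,
\begin{equation}\label{eq:tilt}
w/p\le Ce^{3|Z|}\qquad\text{whenever }\sigma^2\le5/4 .
\end{equation}

\begin{remark}[The Legendre condition]\label{rem:legendre}
For a bounded critic $q$, the condition of \citet{zv} implies $|\partial_i((1-a_i^2)\partial_iq)|\le R$ for some $R<2\tau$. Then $(1-a_i^2)\partial_iq$ has limits at $a_i=\pm1$, which vanish because $q$ is bounded. Hence $|\partial_iq|\le R/(1+|a_i|)$, and $q/\tau$ varies by less than $4\log2$ along each coordinate line. On the other hand, for $M=1$ and $q(a)=a$ we have $\partial_m^2J=2\E[w(1-a/\tau)]$. This is negative when $\tanh m>\tau$ and $\sigma$ is small.
\end{remark}

The proofs below use Lemmas~\ref{lem:variance}--\ref{lem:step}. These are proved in Appendix~\ref{app:aux} from the facts in this section alone.

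\section{Proof of Theorem \ref{thm:landscape}}\label{app:landscape}
\begin{proof}
\emph{Step 1: reduction to one coordinate.} Suppose that $|\nabla J(\theta)|_\infty\le\kappa\le\frac1{20}$, and fix a direction $(\alpha,v)$. For each coordinate, put
\[
T=\tau^{-1}\E[w^2\,\partial_{ii}q\;\xi^2]\ge0,\qquad Y=2\E[(1+a^2)\xi^2],\qquad X=2\E[awG\xi^2].
\]
By \eqref{eq:balanced}, the expression \eqref{eq:hess} is at least the sum over coordinates of
\begin{equation}\label{eq:coordinate}
\tfrac12T+Y-X+(1+J_\ell)v^2 .
\end{equation}
We must bound $X$ from above without using the size of $q$. Lemma~\ref{lem:variance} gives $\sigma^2\le5/4$.

\emph{Step 2: the test function.} Define
\[
\beta=\min\{2,\sigma^{-2}\}\in[\tfrac45,2],\qquad t=\beta\sigma^2\in(0,1].
\]
In both cases of the minimum, $1+2\sigma^2-t=2/\beta$. For a universal $\kappa_0>0$ to be chosen, set
\[
\chi=Y+(1+t)v^2-\kappa_0(\alpha^2+v^2),\qquad H(z)=\beta\big(z\xi^2-2\sigma v\xi\big)-\frac2\sigma a\xi^2+\chi z ,
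\]
where $\xi=\alpha+\sigma vz$ and $a=\tanh(m+\sigma z)$. Using $\sigma vz=\xi-\alpha$, we find
\[
H'(z)=\beta\big(3\xi^2-2\alpha\xi-2\sigma^2v^2\big)-2w\xi^2-4av\xi+\chi .
\]
Since $Y=2\alpha^2+2\sigma^2v^2+2\E[a^2\xi^2]$, this equals $N(z)-\kappa_0(\alpha^2+v^2)$, where
\[
N(z)=2\alpha^2-2\beta\alpha\xi+(3\beta-2w)\xi^2-4av\xi+\tfrac2\beta v^2+2\E[a^2\xi^2].
\]
Completing two squares and using $w+a^2=1$ gives the key identity
\begin{equation}\label{eq:sos}
\begin{aligned}
N(z)={}&2\Big(\alpha-\frac\beta2\xi\Big)^2+\frac2\beta\big(v-\beta a\xi\big)^2+2\E[a^2\xi^2]\\
&+\Big(3\beta-\frac{\beta^2}2-2\Big)w\xi^2+\frac\beta2(2-\beta)a^2\xi^2 .
\end{aligned}
\end{equation}
On $[\frac45,2]$ we have $3\beta-\beta^2/2-2\ge\frac2{25}$, so all five terms are nonnegative.

\emph{Step 3: $H$ is nondecreasing.} Fix $z$, and call a quantity \emph{small} if its absolute value is at most $C\sqrt{N(z)}$. By \eqref{eq:sos}, the quantities $\alpha-\beta\xi/2$, $v-\beta a\xi$ and $\sqrt w\,\xi$ are small. The last two terms of \eqref{eq:sos} give $(2-\beta)\xi^2\le CN(z)$, so $(2-\beta)\xi$ is small too. Hence $\xi-\alpha=\sigma zv$ is small. We claim that $\xi$ is small, and distinguish three cases.
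\begin{itemize}
\item If $|\sigma z|\ge1$, then $v$ is small, and hence so is $a\xi$. Now use $\xi^2=w\xi^2+a^2\xi^2$.
\item If $|\sigma z|<1$ and $|m|<1$, then $w\ge\cosh^{-2}2$, and $\sqrt w\,\xi$ is small.
\item If $|m|\ge1$, then $|a|\ge\tanh1$ on the event that $Z$ has the sign of $m$. Thus
\[
2\E[a^2\xi^2]\ge\tanh^2(1)\min_{y\in\R}\E(\alpha+y|Z|)^2=\tanh^2(1)\Big(1-\frac2\pi\Big)\alpha^2 .
\]
So $\alpha$ is small, and therefore $\xi$ is small.
\end{itemize}
It follows that $\alpha$ and $v$ are both small. In other words, there is a universal $\kappa_0>0$ with $N(z)\ge\kappa_0(\alpha^2+v^2)$ for all $z$. As $N$ does not involve $\kappa_0$, we may use this value in the definition of $\chi$. Then $H'\ge0$.

\emph{Step 4: proof of (i).} Integration by parts and \eqref{eq:wG} give
\[
\E\big[wG(Z\xi^2-2\sigma v\xi)\big]=\E\big[\xi^2\,\partial_Z(wG)\big]=\sigma(T+Y-X).
\]
Together with \eqref{eq:grad} and \eqref{eq:assoc}, this yields
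\[
t(T+Y-X)-X+\chi(1+J_\ell)=\sigma\E[wGH]\ge\sigma\overline HJ_m .
\]
We have $|\chi|\le C(\alpha^2+v^2)$ and $|\sigma H(z)|\le C(\alpha^2+v^2)(1+|z|^3)$. By \eqref{eq:tilt}, also $|\sigma\overline H|\le C(\alpha^2+v^2)$. Since $|J_m|,|J_\ell|\le\kappa$, substituting for $\chi$ gives
\[
(1+t)X\le tT+(1+t)(Y+v^2)-(\kappa_0-C\kappa)(\alpha^2+v^2).
\]
Because $t\le1$, we have $t/(1+t)\le\frac12\le1/(1+t)$. Thus \eqref{eq:coordinate} is at least $(\kappa_0/2-C\kappa)(\alpha^2+v^2)$. This proves (i) for a sufficiently small universal $\kappa$.

\emph{Step 5: proof of (ii).} We have $\log\cosh u\ge|u|-\log2$ and $2\E|u|\ge|m|+\sigma\E|Z|$. By \eqref{eq:entropy} and boundedness of $q$, the sublevel sets of $J$ are compact. Every trajectory of $\dot\theta=-\nabla J(\theta)$ therefore has a stationary limit point. By (i), this point is a nondegenerate local minimum, so the trajectory converges to it. The basins of the stationary points are open and disjoint, and they cover the connected set $\R^{2M}$. Hence there is only one stationary point, and it is the global minimiser.

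The inequality in (ii) is immediate if $|\nabla J(\theta)|_2\ge\kappa$. Otherwise, start the flow at $\theta$. By (i), $\frac{d}{dt}|\nabla J|_2^2\le-2\kappa|\nabla J|_2^2$ as long as $|\nabla J|_2<\kappa$, and hence for all time. Consequently
\[
J(\theta)-\min J=\int_0^\infty|\nabla J(\theta_t)|_2^2\,dt\le\frac{|\nabla J(\theta)|_2^2}{2\kappa},
\]
which suffices because $2\kappa\ge\kappa^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
\begin{proof}[Proof of (i)]
Fix a coordinate. Lemma~\ref{lem:variance} gives $\sigma^2\le5/4$ and $p\ge\frac49(1-\mu^2)$. The function
\[
H=2\sigma(\sigma Z-a)=(1+2\sigma^2)Z-(Z+2\sigma a)
\]
is nondecreasing, and $Z+2\sigma a$ has tilted mean zero. By \eqref{eq:wG}, \eqref{eq:assoc} and \eqref{eq:centred},
\[
\sigma^2\E\Gamma=\sigma\E[wG(Z+2\sigma a)]\le(1+2\sigma^2)(1+J_\ell+2\sigma^2bJ_m)\le C .
\]
Let $f(z)=\E[g\,|\,Z=z]$. Then $0\le f'\le\sigma wK$, so
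\[
\Var f\le\E[(f')^2]\le K\E[\sigma wf']\le K\sigma^2\E\Gamma\le CK .
\]
By Cauchy--Schwarz and \eqref{eq:tilt}, $|\overline f-\E f|\le C\sqrt K$. Hence $\E|f-\overline f|\le C\sqrt K$, and for every $y\in(-1,1)$,
\[
\E[g(a-y)]=\E[f(Z)(a-y)]\le\overline f\,(\mu-y)+C\sqrt K,\qquad\text{where }\overline f=\frac{J_m-2\mu}p .
\]
If $|\mu|\le\frac12$, then $p\ge\frac13$ and $\overline f\,(\mu-y)\le C$. If $|\mu|>\frac12$, then $\overline f$ and $\mu$ have opposite signs, so $\overline f\,(\mu-y)\le3(1-|\mu|)/p\le C$. Summing over coordinates and using convexity, for every $y\in A$ we obtain
\[
\tau^{-1}\big(\E q(a)-q(y)\big)\le\sum_i\E[g_i(a_i-y_i)]\le CM(1+\sqrt K).
\]
Finally, Lemma~\ref{lem:confine} shows that $|\theta|_\infty\le C\log(2+K)$, and hence that $\cE(\theta)\le CM(1+\sqrt K)$. Adding the two bounds proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\phi(t)=\int_0^t(\log(1+e^y)-1)\,dy$. Then $0<\phi''<1$, $\phi'''>0$, $|\phi'(t)|\le1+|t|$ and $\phi(t)\ge|t|/2-C$. Put $\epsilon=\sqrt\tau\le1$. For $\delta\in(0,1]$ to be chosen, define
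\[
q(a)=\epsilon^2\phi\Big(\frac{a_1+a_2-1}\epsilon\Big)+\delta\epsilon a_1 .
\]
Then $q\in\cC_5$. Parametrise $\theta$ diffeomorphically by $(x,y,\varsigma,\sigma)\in\R\times(0,\infty)^3$ through
\[
2e^{-2m_1}=\epsilon\varsigma/\sigma,\qquad\sigma_1=\sigma/2,\qquad m_2=\epsilon(x+\varsigma/\sigma),\qquad\sigma_2=\epsilon y .
\]
With $X=(\varsigma/\sigma)e^{-\sigma Z_1}$ and $Y=x+\varsigma/\sigma+yZ_2$, we have
\[
1-a_1=\frac{\epsilon X}{1+\epsilon X/2},\qquad a_2=\tanh(\epsilon Y),\qquad\log\cosh u_1=u_1+\log\frac{1+\epsilon X/2}2 .
\]
All moments of $X$ and $Y$ are locally bounded in the new parameters. Therefore, after subtracting a constant that depends only on $\epsilon$ and $\delta$, the function $J$ converges locally uniformly as $\epsilon\to0$ to $\Psi-\delta\,\E X$, where
\[
\Psi=\E\,\phi(x+yZ_2+\varsigma R_\sigma)-\log(y\varsigma),\qquad R_\sigma=\frac{1-e^{-\sigma Z_1}}\sigma .
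\]
Extend $\Psi$ continuously to $\sigma=0$ by setting $R_0=Z_1$.

We claim that the extension has compact sublevel sets. Let $e_\sigma=\E|R_\sigma|=\E\sinh(\sigma|Z_1|)/\sigma$, which increases from $\E|Z_1|$ to $\infty$. Zero is a median of each of the independent variables $Z_2$ and $R_\sigma$. So $\E|x+yZ_2+\varsigma R_\sigma|$ is at least $y\E|Z_2|$ and at least $\varsigma e_\sigma$. By the triangle inequality it is then also at least $|x|/3$. Thus
\[
\Psi\ge C^{-1}(|x|+y+\varsigma e_\sigma)-\log y-\log(\varsigma e_\sigma)+\log e_\sigma-C ,
\]
which proves the claim.

Suppose that a minimiser of $\Psi$ had $\sigma=0$. Differentiation in $x$ gives $\E\phi'=0$ there. Two integrations by parts then give
\[
\partial_\sigma\Psi=-\frac\varsigma2\E[\phi'Z_1^2]=-\frac{\varsigma^3}2\E\phi'''<0,
\]
a contradiction. The minimisers therefore form a nonempty compact subset of $\{\sigma>0\}$. Choose a compact neighbourhood $\mathcal U\subset\R\times(0,\infty)^3$ of this set, so that $\min_{\partial\mathcal U}\Psi>\min_{\mathcal U}\Psi$. For a fixed small $\delta$ and all small $\epsilon$, the same strict inequality holds for $J$. Hence $J$ has a local minimiser $\theta$ in the interior of $\mathcal U$.

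On $\mathcal U$ we have $\E a_1\to1$ uniformly, so $J(\theta)\ge\delta/(2\epsilon)-C$. Compare this with the parameters $m_1=0$, $\sigma_1=\epsilon$, $m_2=\frac12\log(1/\epsilon)$, $\sigma_2=1$. For these, $\E a_1=0$ and $|a_1+a_2-1|/\epsilon\le|Z_1|+2e^{-2Z_2}$, so $\min J\le C\log(2/\epsilon)$. Thus $\tau(J(\theta)-\min J)\ge\delta\sqrt\tau/4$ for all small $\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The lower bounds hold by definition. Take $\kappa_1=\min\{\kappa_2,\kappa^2/8\}$, with $\kappa_2$ from Lemma~\ref{lem:step}.

\emph{Step 1: one actor step.} Define $F(q)=\tau\min J_q$ in case (i), and $F(q)=\inf_Aq+\varpi$ in case (ii). In both cases $F$ is monotone and commutes with adding constants. Combine Lemma~\ref{lem:step} with Theorem~\ref{thm:landscape}(ii) or Theorem~\ref{thm:convex}(i), respectively. Each actor step $\theta\mapsto\theta^+$ then satisfies
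\begin{equation}\label{eq:onestep}
\tau J_q(\theta^+)\le\tau J_q(\theta)-\kappa_1h\min\big\{(\tau J_q(\theta)-F(q))_+,\tau\big\}+\tau\eg^2 .
\end{equation}

\emph{Step 2: comparison functions.} In case (i), let $V'=V_\tau^\pi$ for an arbitrary $\pi\in\Pi$. In case (ii), let $V'=V_0^\pi+\varpi/(1-\gamma)$ for an arbitrary $\pi\in\mathcal P(A|S)$. Put $Q'=c+\gamma PV'$. These functions are bounded and nonnegative, and the Bellman equation for $\pi$ gives
\begin{equation}\label{eq:comparator}
F(Q'(s,\cdot))\le V'(s).
\end{equation}
Let $\gamma'=(1+\gamma)/2$, and define nonnegative numbers by
\begin{equation}\label{eq:recursion}
E_0=3B,\qquad E_{n+1}=E_n-r\min\{(1-\gamma)E_n,\tau\}+2d .
\end{equation}
Adding a constant to the critic does not affect the actor step. We construct functions $Q^n$, each differing from $\widehat Q^n$ by a constant, such that with $W^n=\cV_{\theta^n}Q^n$,
\begin{equation}\label{eq:induction}
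c+\gamma PW^n\le Q^n,\qquad W^n\le V'+E_n,\qquad Q^n\le Q'+\gamma'E_n .
\end{equation}
Take $Q^0=\widehat Q^0+B$. The first inequality holds because $\cB_{\theta^0}\widehat Q^0-\widehat Q^0\le(1-\gamma)B$. The others hold because $W^0\le2B$ and $Q^0\le\frac32B$.

\emph{Step 3: induction.} Assume \eqref{eq:induction}, and write $\cB=\cB_{\theta^{n+1}}$ and $W^+=\cV_{\theta^{n+1}}Q^n$. By \eqref{eq:onestep}, $W^+\le W^n+\tau\eg^2$. By \eqref{eq:comparator}, $F(Q^n(s,\cdot))\le V'(s)+\gamma'E_n$. The map $(x,y)\mapsto x-\kappa_1h\min\{(x-y)_+,\tau\}$ is nondecreasing in both arguments, so \eqref{eq:onestep} also gives
\begin{equation}\label{eq:Wplus}
W^+\le V'+E_n-r\min\{(1-\gamma)E_n,\tau\}+\tau\eg^2 .
\end{equation}
Let $d'=\tau\eg^2/(1-\gamma)$, and define
\[
Q^\flat=Q^n+d',\qquad Q^\sharp=(1-\eta)Q^\flat+\eta\cB^kQ^\flat,\qquad Q^{n+1}=Q^\sharp+e^n+\frac{2\ec}{1-\gamma}.
\]
Since $\cB(Q+x)=\cB Q+\gamma x$ for constants $x$, the difference $Q^{n+1}-\widehat Q^{n+1}$ is constant. Moreover,
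\begin{equation}\label{eq:flat}
\cB Q^\flat=c+\gamma PW^++\gamma d'\le c+\gamma PW^n+d'\le\min\{Q^\flat,\;Q'+\gamma E_n+d'\}.
\end{equation}
Thus $\cB^jQ^\flat$ is nonincreasing in $j$. As $\cB$ is affine, it follows that
\begin{equation}\label{eq:sharp}
\cB Q^\sharp\le Q^\sharp\le(1-\eta)Q^\flat+\eta\cB Q^\flat\le Q^\flat .
\end{equation}
We now check the three parts of \eqref{eq:induction} at $n+1$. First,
\[
\cB Q^{n+1}-Q^{n+1}\le\cB Q^\sharp-Q^\sharp+(1+\gamma)\ec-2\ec\le0 .
\]
Second, $Q^{n+1}\le Q^n+d$ by \eqref{eq:sharp}. Hence $W^{n+1}\le W^++d\le V'+E_{n+1}$ by \eqref{eq:Wplus}. Third, \eqref{eq:flat} and \eqref{eq:sharp} give
\[
Q^{n+1}\le Q'+\gamma'E_n-\tfrac\eta2(1-\gamma)E_n+d\le Q'+\gamma'E_{n+1},
\]
where we used $r\le\eta/2$ and $\frac12\le\gamma'\le1$.

\emph{Step 4: conclusion.} The first part of \eqref{eq:induction} says that $\cB_{\theta^n}Q^n\le Q^n$. Iterating gives $Q_\tau^{\pi_{\theta^n}}\le Q^n$, and so $V_\tau^{\pi_{\theta^n}}\le W^n\le V'+E_n$.

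Since $2d\le r\tau/2$, the sequence \eqref{eq:recursion} decreases by at least $r\tau/2$ per step while it exceeds $\tau/(1-\gamma)$. It therefore reaches $[0,\tau/(1-\gamma)]$ by time $n_0$. It then remains in this interval and satisfies $E_{n+1}=(1-(1-\gamma)r)E_n+2d$. Hence $E_n\le\epsilon_n$ for $n\ge n_0$. Taking the infimum over $\pi$ completes the proof.
\end{proof}

The construction also gives
\begin{equation}\label{eq:apriori}
0\le Q^n\le2B+nd,\qquad\tau\cE(\theta^n(s))\le W^n(s)\le2B+2nd .
\end{equation}
All conclusions at time $n$ use the hypotheses on the critics and errors only at times $0,\dots,n-1$. We may therefore use them to verify those hypotheses by induction.

\section{Proofs of Corollaries \ref{cor:affine}, \ref{cor:diffusion} and \ref{cor:samples}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:affine}]
The function $PV$ is affine in $a$ for every bounded $V$. So $Q^n-t_nc$ is affine in $a$, where $t_0=t$ and $t_{n+1}=(1-\eta)t_n+\eta\in[0,1]$. Suppose that the critics before time $n$ lie in the required class. By \eqref{eq:apriori}, this affine function takes values in $[-1,3B]$, so its slopes are at most $2B$ in absolute value. Thus $\widehat Q^n(s,\cdot)$ lies in $\cD_L$ or $\cC_L$, respectively, with $L=L_0+2B$.
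\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diffusion}]
Here $C'$ denotes a constant depending only on $M$, $L_0$, $\mu_0$ and the bounds on $b_0$, $b_1$ and $\theta^0$.

We first consider any $\pi_\theta\in\Pi$ with $1+\tau_0\sup_s\cE(\theta(s))\le R$. Then $V=V_\tau^{\pi_\theta}$ lies in $[0,R]$. Let $\mathcal S_tf(s)=\E f(s+\sqrt tZ')$. Differentiating the Gaussian density gives
\[
\|\nabla\mathcal S_tf\|\le t^{-1/2}|f|_\infty,\qquad\|\nabla^2\mathcal S_tf\|\le2t^{-1}|f|_\infty,
\]
where $\|\cdot\|$ is the supremum over $s$ of the Euclidean or operator norm. Put $U=\mathcal S_\Delta V$, so that
\begin{equation}\label{eq:Qdiff}
Q_\tau^{\pi_\theta}(s,a)=\Delta\mathsf c(s,a)+\gamma U\big(s+\Delta(b_0(s)+b_1(s)a)\big).
\end{equation}
Let $b_*\ge1$ bound $|b_0(s)+b_1(s)a|_2$. The Bellman equation gives $V=\gamma U+\Delta f$ with $|f|_\infty\le R+b_*\|\nabla U\|<\infty$. Applying $\mathcal S_\Delta$ and iterating,
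\[
U=\gamma^N\mathcal S_{N\Delta}U+\Delta\sum_{j=1}^N\gamma^{j-1}\mathcal S_{j\Delta}f .
\]
For small $\Delta$, choose $N$ with $T=N\Delta\in[(32b_*^2)^{-1},(16b_*^2)^{-1}]$. Then
\[
\|\nabla U\|\le R/\sqrt T+2\sqrt T\big(R+b_*\|\nabla U\|\big),\qquad\|\nabla^2U\|\le2R/T+2(1+\log N)|f|_\infty .
\]
Since $2\sqrt Tb_*\le\frac12$, we obtain $\|\nabla U\|\le C'R$ and $\|\nabla^2U\|\le C'R\log(1/\Delta)$.

The action Hessian of the second term in \eqref{eq:Qdiff} is thus $\Delta D$, where $D$ has operator norm at most $C'R\Delta\log(1/\Delta)$. This is at most $\mu_0/3$ once $\Delta\le\Delta_0(R)$. In that case $\mu_0I_M+D\succeq\frac23\mu_0I_M$, while its diagonal entries are at most $\frac43\mu_0$, so it dominates half of its diagonal. Therefore $Q_\tau^{\pi_\theta}(s,\cdot)\in\cD_{L_1\Delta}$ with $L_1=C'R$.

It remains to choose $R$. Let $\varrho=|\theta^0|_\infty+C_1\log(2+L_1/\tau_0)$, with $C_1$ from Lemma~\ref{lem:confine}. If $\theta\in\Theta$ and $|\theta|_\infty\le\varrho+1$, then that lemma and $\tau_0\log(1/\tau_0)\le1$ give
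\[
1+\tau_0\cE(\theta)\le C'\log(2+R).
\]
Fix $R$, independently of $\tau_0$ and $\Delta$, so that the right-hand side is at most $R$.

Suppose that $|\theta^n|_\infty\le\varrho+1$. Then $\widehat Q^n(s,\cdot)\in\cD_{L_1\Delta}$ by the above. By \eqref{eq:wG}, \eqref{eq:grad} and $\kappa_1\le\frac1{16}$, each coordinate moves by at most $1$ in the next step. By Lemma~\ref{lem:confine}, any coordinate of absolute value above $\varrho$ moves towards zero. So $|\theta^{n+1}|_\infty\le\varrho+1$, and Assumption~\ref{as:balanced} follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Take $\theta^0=0$ and $\widehat Q^0=c$. For $\tau\le1/M$ we may take $B=C/(1-\gamma)$. Set
\[
L=L_0+2B,\qquad\tau=\frac{(1-\gamma)^2\varepsilon^2}{CM^2L},\qquad h_n(s)=h=\frac{\kappa_1\tau}{\tau+L},
\]
with $C$ so large that $\varpi+2\tau\le(1-\gamma)\varepsilon$. Run $n_0$ iterations. Choose tolerances $\eg,\ec\le1$ such that $d\le r\tau/4$ and $n_0d\le B$. Then $n_0$, $1/\eg$ and $1/\ec$ can all be taken polynomial in the stated quantities.

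At each state, estimate the gradient by sample means in \eqref{eq:grad}. One sample has second moment at most $CM(1+L/\tau)^2$. For the critic, draw $a\sim\Lambda$, $s'\sim P(\cdot|s,a)$ and $a'\sim\nu_{\theta^{n+1}(s')}$, and put
\[
Y=\gamma\Big(\widehat Q^n(s',a')+\tau\log\frac{d\nu_{\theta^{n+1}(s')}}{d\Lambda}(a')\Big).
\]
Since $\E[Y|a]$ is affine in $a$, we have
\[
\cB_{\theta^{n+1}}\widehat Q^n(s,x)=c(s,x)+\E Y+3\sum_i\E[Ya_i]\,x_i\qquad\text{for }x\in A .
\]
Define $\widehat Q^{n+1}$ by replacing these $M+1$ expectations with sample means. Then $\widehat Q^{n+1}-c$ is affine. As long as the tolerances have been met, the proof of Corollary~\ref{cor:affine} keeps the critics in $\cC_L$.

On the same event, \eqref{eq:apriori} and \eqref{eq:onestep} give $\tau\cE(\theta^{n+1}(s))\le4B$. Hence $|\widehat Q^{j+1}|_\infty\le\gamma|\widehat Q^j|_\infty+6B$ for $j<n$, and so $|\widehat Q^n|_\infty\le6B/(1-\gamma)$. Given $s'$, the log density in $Y$ has mean $\cE(\theta^{n+1}(s'))$. It equals a constant plus $\sum_i(2\log\cosh u_i-Z_i^2/2)$, which has variance at most $CM$ on $\Theta$. So $\E Y^2$ is polynomially bounded.

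Use fresh samples at each step. By Markov's inequality, a polynomial batch size makes each estimate miss its tolerance with conditional probability at most $\delta/(2n_0|S|)$, given that none has missed before. With probability at least $1-\delta$, Theorem~\ref{thm:main}(ii) therefore applies at time $n_0$. It gives $V_0^\pi-V_0^*\le(\varpi+\frac32\tau)/(1-\gamma)\le\varepsilon$.
\end{proof}

\section{Auxiliary results}\label{app:aux}
Throughout this section $q\in\cC_L$, and we use the notation of Appendix~\ref{app:background}.

\begin{lemma}[Variance near a stationary point]\label{lem:variance}
For every coordinate, $p\ge(1-\mu^2)/(1+\sigma^2)$. If $|J_m|\le\frac1{20}$ and $J_\ell\le\frac1{20}$, then $\sigma^2\le\frac54$.
\end{lemma}
\begin{proof}
The Poincar\'e inequality gives $1-p-\mu^2=\Var a\le\sigma^2\E w^2\le\sigma^2p$, which is the first claim.

Let $\omega=2p+4\mu b$. We show that
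\begin{equation}\label{eq:omega}
\omega\ge\frac2{1+\sigma^2}\qquad\text{and}\qquad\omega\ge4|b| .
\end{equation}
Regard $\mu,p,b$ as functions of $m$, with $\sigma$ fixed. Since $\mu$ and $b$ are odd and $p$ is even, we may assume $m\ge0$. Let $\Var_*$ and $\Cov_*$ refer to the tilted law. Differentiation and integration by parts give
\[
\mu'=p,\qquad p'=-2bp,\qquad b'=\overline w-2\Var_*a=\sigma^{-1}\Cov_*(a,Z).
\]
Both $a$ and $\sigma Z-a$ are nondecreasing, so $\Var_*a\le\sigma\Cov_*(a,Z)=\sigma^2b'$. Hence
\[
(1+2\sigma^2)b'\ge\overline w=\E w^2/p\ge p=\mu' .
\]
Thus $b$ is increasing and $b\ge\mu/(1+2\sigma^2)$. It follows that
\[
\omega\ge\frac{2(1-\mu^2)}{1+\sigma^2}+\frac{4\mu^2}{1+2\sigma^2}\ge\frac2{1+\sigma^2}.
\]
Also $p(m)=\int_m^\infty2bp\ge2b(m)(1-\mu(m))$, which rearranges to $\omega\ge4b$. This proves \eqref{eq:omega}.

Now apply \eqref{eq:assoc} to $g$ with $H=Z$. By \eqref{eq:wG} and \eqref{eq:centred},
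\[
1+J_\ell+2\sigma^2bJ_m\ge2\sigma\E[a(Z-\overline Z)]=\sigma^2\omega .
\]
Using \eqref{eq:omega}, we conclude that
\[
\frac{21}{20}\ge1+J_\ell\ge\sigma^2\omega\Big(1-\frac{|J_m|}2\Big)\ge\frac{39}{20}\cdot\frac{\sigma^2}{1+\sigma^2}.
\]
Hence $\sigma^2\le\frac76<\frac54$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
There is a universal $C_1\ge3$ such that the following hold for $\theta\in\Theta$ and $\varrho\ge C_1\log(2+K)$. In each coordinate, $|m|\ge\varrho$ implies $\operatorname{sign}(m)J_m\ge1$, and $\ell\le-\varrho$ implies $J_\ell\le-\frac12$. If $|\theta|_\infty\le\varrho+1$, then $\cE(\theta)\le CM\varrho$.
\end{lemma}
\begin{proof}
We have $w\le4e^{-2u}$ and $1-a\le2e^{-2u}$. So, for $m>0$,
\[
J_m\ge2\mu-Kp\ge2-4(1+K)e^{-2m+2\sigma^2},
\]
where $\sigma\le e^2$. The case $m<0$ is symmetric. Next, $J_\ell\le\sigma(2+K)-1$ by \eqref{eq:wG} and \eqref{eq:grad}. The last claim follows from \eqref{eq:entropy} and $\log\cosh u\le|u|$.
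\end{proof}

\begin{lemma}[One projected step]\label{lem:step}
There is a universal $\kappa_2\in(0,1]$ with the following property. Let $\theta\in\Theta$, $0<h\le\kappa_2/(1+K)$ and $\theta^+=\mathcal P_\Theta(\theta-h(\nabla J(\theta)+\zeta))$. Then
\[
J(\theta^+)\le J(\theta)-\frac h8\min\Big\{|\nabla J(\theta)|_2^2,\frac1{400}\Big\}+2h|\zeta|_2^2 .
\]
\end{lemma}
\begin{proof}
On the convex set $\Theta$ we have $\E\xi_i^2\le e^4(\alpha_i^2+v_i^2)$. By \eqref{eq:wG} and \eqref{eq:hess}, $\nabla^2J\preceq C(1+K)I\preceq h^{-1}I$ there, provided that $\kappa_2$ is small.

Let $D=(\theta-\theta^+)/h$, and let $D_0$ be the same vector for $\zeta=0$. The projection satisfies $\langle\nabla J(\theta)+\zeta,D\rangle\ge|D|_2^2$ and $|D-D_0|_2\le|\zeta|_2$. Hence
\[
J(\theta^+)-J(\theta)\le-\frac h2|D|_2^2+h\langle\zeta,D\rangle\le-\frac h4|D|_2^2+h|\zeta|_2^2\le-\frac h8|D_0|_2^2+2h|\zeta|_2^2 .
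\]
It remains to show that $|D_0|_2<\frac1{20}$ implies $D_0=\nabla J(\theta)$. Otherwise the cap is active in some coordinate of the step with $\zeta=0$. In that coordinate $J_\ell<0$, $|J_m|<\frac1{20}$ and $\ell\ge2-h/20>1$. This contradicts Lemma~\ref{lem:variance}.
\end{proof}

\end{document}
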